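# Second-order sufficient conditions from a single inequality

Claude

*Autonomous unpublished manuscript*

### – or – doing without calculus for second subderivatives

**Abstract.** Benko and Mehlitz derive a second-order sufficient condition for problems with geometric constraints from a calculus for second subderivatives. This note gives a direct proof of their theorem in a few lines. A weighted sum of two obvious bounds replaces the calculus and also yields the growth constant. Compared with the earlier proof by contradiction of Benko, Gfrerer, Ye, Zhang, and Zhou, the argument is a streamlining, not a new method. The same inequality proves a stronger form of the theorem on images of pre-images without any image or marginal function rule, and it covers composite problems as well.

## 1 Introduction

Second-order sufficient conditions for nonlinear programs require the Hessian of a Lagrangian to be positive on critical directions, see [9]. For a constraint $F(x)\in C$ with a non-polyhedral set $C$, a term for the curvature of $C$ has to be added. It can be built from second-order tangent sets, see [6, 11], or from the second subderivative of the indicator function of $C$, see [10, 12].

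Benko, Gfrerer, Ye, Zhang, and Zhou [2, Theorem 3.3] showed that the second choice works for every closed set, without a constraint qualification, and with Fritz John multipliers that depend on the direction. The conclusion is essential local minimality of second order in the sense of Penot [11]. Their proof is by contradiction, and it is the shortest earlier one that I know.

Benko and Mehlitz [5, Theorem 5.2] proved the same statement directly. I regard it as the main theorem of [5], since all their applications to constrained problems rest on it. Their proof uses a nonsmooth chain rule, sum rules, and the second subderivatives of the maximum function and of the distance function. The last of these is in turn estimated through a marginal function rule, inner calmness\* of projections, and the second subderivative of the norm.

The point of this note is that none of these tools is required. The function whose growth is in question dominates both the increase of the objective and the constraint violation. Adding these two bounds, with weights given by a multiplier, produces the whole second-order condition. This remains true after auxiliary variables are added to the problem. Hence it also settles the more general result [5, Theorem 5.10] on structured constraints, without computing the curvature of $C$.

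The ingredients are classical. Passing to a limit of normalized directions and expanding the Lagrangian is the standard route to sufficient conditions, see [2, 6, 7, 9]. Comparing a max-type merit function with Lagrangians goes back at least to Ioffe [8]. The contribution lies in their arrangement, and Remark 3.4 states how much is gained over each earlier proof.

Section 2 collects definitions. Section 3 proves the main theorem, and Section 3.1 treats structured constraints. Composite problems are the subject of Section 4, and Section 5 concludes. Results of [5] are numbered as in its arXiv version. No proof below relies on a cited result.

## 2 Preliminaries

### 2.1 Notation

Norms and distances are Euclidean, and $\mathbb B_\delta(\bar x)$ is the closed ball of radius $\delta$ around $\bar x$. The symbol $t_k\downarrow0$ means $t_k>0$ and $t_k\to0$. We write $\nabla^2h(\bar x)(u,u):=u^\top\nabla^2h(\bar x)u$, componentwise if $h$ is vector-valued.

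The indicator function $\delta_C$ of a set $C$ equals $0$ on $C$ and $\infty$ elsewhere. The tangent cone $T_C(\bar y)$ consists of all limits of sequences $v_k$ such that $\bar y+t_kv_k\in C$ for some $t_k\downarrow 0$.

### 2.2 Second subderivative

The following notions can be found in [12].

**Definition 2.1.** Let $g\colon\mathbb R^m\to\mathbb R\cup\{\infty\}$ be finite at $\bar y$, and let $\lambda,v\in\mathbb R^m$. The subderivative and the second subderivative of $g$ are
$$
\mathrm dg(\bar y)(v):=\liminf_{t\downarrow0,\,v'\to v}\frac{g(\bar y+tv')-g(\bar y)}{t},
$$
$$
\mathrm d^2g(\bar y;\lambda)(v):=\liminf_{t\downarrow0,\,v'\to v}\frac{g(\bar y+tv')-g(\bar y)-t\langle\lambda,v'\rangle}{\frac12t^2}.
$$

In particular, if $\bar y\in C$, $t_k\downarrow0$, $v_k\to v$, and $\bar y+t_kv_k\in C$, then by definition
$$
v\in T_C(\bar y),\qquad
\mathrm d^2\delta_C(\bar y;\lambda)(v)\le\liminf_{k\to\infty}\frac{-t_k\langle\lambda,v_k\rangle}{\frac12t_k^2}.
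\tag{2.1}
$$

## 3 Second-order sufficient conditions in constrained optimization

Let $f_0\colon\mathbb R^n\to\mathbb R$ and $F\colon\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, let $C\subset\mathbb R^m$ be closed, and consider
$$
\min\{f_0(x)\mid F(x)\in C\}.\tag{P}
$$
Given a feasible point $\bar x$, put
$$
f(x):=\max\{f_0(x)-f_0(\bar x),\ \operatorname{dist}(F(x),C)\}.\tag{3.1}
$$

**Definition 3.1** (Penot [11]). The feasible point $\bar x$ is an *essential local minimizer of second order* for (P) if, for some $\varepsilon,\delta>0$, we have $f(x)\ge\varepsilon\|x-\bar x\|^2$ on $\mathbb B_\delta(\bar x)$.

Equivalently, the following number is positive:
$$
\kappa:=\liminf_{x\to\bar x,\ x\ne\bar x}\frac{f(x)}{\frac12\|x-\bar x\|^2}\in[0,\infty].\tag{3.2}
$$
For $\alpha\ge0$, the Lagrangian, the multiplier set, and the critical cone are
$$
\begin{aligned}
L^\alpha(x,\lambda)&:=\alpha f_0(x)+\langle\lambda,F(x)\rangle,\\
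\Lambda^\alpha(\bar x)&:=\{\lambda\in\mathbb R^m\mid\nabla_xL^\alpha(\bar x,\lambda)=0\},\\
\mathcal C(\bar x)&:=\{u\in\mathbb R^n\mid\langle\nabla f_0(\bar x),u\rangle\le0,\ \nabla F(\bar x)u\in T_C(F(\bar x))\}.
\end{aligned}
$$
The next statement is [5, Theorem 5.2], with the same hypotheses and conclusion.

**Theorem 3.2.** *Let $\bar x$ be feasible for (P). Suppose that every $u\in\mathcal C(\bar x)\setminus\{0\}$ admits $\alpha\ge0$ and $\lambda\in\Lambda^\alpha(\bar x)$ with*
$$
\nabla^2_{xx}L^\alpha(\bar x,\lambda)(u,u)+\mathrm d^2\delta_C(F(\bar x);\lambda)(\nabla F(\bar x)u)>0.\tag{3.3}
$$
*Then $\bar x$ is an essential local minimizer of second order for (P).*

*Proof.* After translations, $\bar x=0$, $f_0(0)=0$, and $F(0)=0$. We have to show $\kappa>0$ and may assume $\kappa<\infty$. Realize the lower limit (3.2) along points $x_k=t_ku_k$ with $t_k\downarrow0$ and unit vectors $u_k\to u$. Let $t_kv_k$ be a point of $C$ nearest to $F(x_k)$. By (3.1),
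$$
f_0(x_k)\le f(x_k),\qquad\|F(x_k)-t_kv_k\|\le f(x_k).\tag{3.4}
$$
Divide by $t_k$. Since $f(x_k)/t_k\to0$, we get $\langle\nabla f_0(0),u\rangle\le0$ and $v_k\to\nabla F(0)u$. Thus $u\in\mathcal C(0)\setminus\{0\}$.

Take $\alpha$ and $\lambda$ for this $u$, and add the bounds (3.4) with weights $\alpha$ and $\|\lambda\|$. By the Cauchy–Schwarz inequality,
$$
L^\alpha(x_k,\lambda)-t_k\langle\lambda,v_k\rangle\le(\alpha+\|\lambda\|)\,f(x_k).\tag{3.5}
$$
Divide by $\frac12t_k^2$. As $L^\alpha(\cdot,\lambda)$ and its gradient vanish at $0$, Taylor's formula and (2.1) give
$$
\nabla^2_{xx}L^\alpha(0,\lambda)(u,u)+\mathrm d^2\delta_C(0;\lambda)(\nabla F(0)u)\le(\alpha+\|\lambda\|)\,\kappa .
$$
The left-hand side is positive by (3.3), so $\kappa>0$. ∎

The computation applies to any sequence along which the quotient has a finite limit. We record this for later use.

**Corollary 3.3.** *Let $\bar x$ be feasible for (P), and let $t_k\downarrow0$ and $u_k\to u$ satisfy $f(\bar x+t_ku_k)/(\frac12t_k^2)\to\gamma<\infty$. Then $u\in\mathcal C(\bar x)$, and all $\alpha\ge0$ and $\lambda\in\Lambda^\alpha(\bar x)$ satisfy*
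$$
\nabla^2_{xx}L^\alpha(\bar x,\lambda)(u,u)+\mathrm d^2\delta_C(F(\bar x);\lambda)(\nabla F(\bar x)u)\le(\alpha+\|\lambda\|)\,\gamma.\tag{3.6}
$$

*Proof.* In the preceding proof, criticality of $u$ and the last display were derived without using (3.3), $\|u_k\|=1$, or the minimality of $\kappa$. ∎

Taking sequences that realize $\gamma=\mathrm d^2f(\bar x;0)(u)$, when this value is finite, gives exactly the lower estimate for which [5] employs the calculus.

We also obtain the growth constant. Suppose that every critical unit vector has multipliers with $\alpha+\|\lambda\|=1$ for which the left-hand side of (3.3) is at least $\beta>0$. Then $\kappa\ge\beta$, so every $\varepsilon\in(0,\beta/2)$ works in Definition 3.1. The bound $\kappa\ge\beta$ is attained for $f_0(x)=\frac\beta2\|x\|^2$, $C=\mathbb R^m$, and $\bar x=0$.

**Remark 3.4.**

(a) The proof in [5] depends on Theorems 4.1 and 4.5, Corollaries 4.3, 4.4, and 4.7, Propositions 2.2, 2.8, and 2.11, and Lemmas 2.7, 2.9, and 2.10 of that paper. It also treats the cases $\langle\nabla f_0(\bar x),u\rangle<0$ and $\lambda=0$ separately. The proof above uses none of these results and does not distinguish between multipliers.

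(b) The proof in [2] is of the classical type: one negates the growth condition and carries the resulting $o(t_k^2)$ errors in the objective and the constraint through the expansions. Here the exact inequality (3.5) replaces both the negation and these errors, and it gives the quantitative estimate (3.6) at no extra cost. However, both proofs extract a critical limit direction and expand the Lagrangian along it. The gain over [2] is therefore modest, and I do not claim an essentially different proof. This comparison concerns the scheme of the argument and is not a line-by-line one.

### 3.1 Structured geometric constraints

Now let the closed set in (P) have the form
$$
C=H(G^{-1}(D)),\tag{3.7}
$$
where $G\colon\mathbb R^\ell\to\mathbb R^p$ and $H\colon\mathbb R^\ell\to\mathbb R^m$ are twice continuously differentiable and $D\subset\mathbb R^p$ is closed. Such sets arise from bilevel programs and variational inequality constraints, see [2, 3]. Following [5], put
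$$
\Phi(y):=\{z\in\mathbb R^\ell\mid G(z)\in D,\ H(z)=y\},
$$
$$
\vartheta(z,w,\lambda,\eta):=\langle\eta,\nabla^2G(z)(w,w)\rangle-\langle\lambda,\nabla^2H(z)(w,w)\rangle+\mathrm d^2\delta_D(G(z);\eta)(\nabla G(z)w).
$$
The mapping $\Phi$ is *inner calm\** at $\bar y$ with respect to $C$, see [1], if there is $c>0$ with the following property. For every sequence $y_k\to\bar y$ in $C$, there are a point $z$ and, along a subsequence, points $z_k\in\Phi(y_k)$ with $\|z_k-z\|\le c\|y_k-\bar y\|$.

**Theorem 3.5.** *Let $\bar x$ be feasible for (P) with $C$ as in (3.7), and let $\Phi$ be inner calm\* at $F(\bar x)$ with respect to $C$. Suppose that for all $u\ne0$, $z\in\Phi(F(\bar x))$, and $w\in\mathbb R^\ell$ with*
$$
\langle\nabla f_0(\bar x),u\rangle\le0,\qquad\nabla F(\bar x)u=\nabla H(z)w,\qquad\nabla G(z)w\in T_D(G(z)),\tag{3.8}
$$
*there are $\alpha\ge0$, $\lambda\in\Lambda^\alpha(\bar x)$, and $\eta\in\mathbb R^p$ with $\nabla G(z)^\top\eta=\nabla H(z)^\top\lambda$ and*
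$$
\nabla^2_{xx}L^\alpha(\bar x,\lambda)(u,u)+\vartheta(z,w,\lambda,\eta)>0.\tag{3.9}
$$
*Then $\bar x$ is an essential local minimizer of second order for (P).*

*Proof.* Assume $\kappa<\infty$, and realize (3.2) along $x_k=\bar x+t_ku_k$ with $t_k\downarrow0$ and unit vectors $u_k\to u$. Let $y_k\in C$ be nearest to $F(x_k)$. Since $F(\bar x)\in C$,
$$
\|y_k-F(\bar x)\|\le2\|F(x_k)-F(\bar x)\|=O(t_k).
$$
Along a subsequence, inner calmness\* therefore provides $z_k=z+t_kw_k\in\Phi(y_k)$ with $w_k\to w$. We have $z\in\Phi(F(\bar x))$ because $G$ and $H$ are continuous and $D$ is closed.

Consider the problem
$$
\min_{x,\zeta}\{f_0(x)\mid(F(x)-H(\zeta),\,G(\zeta))\in\{0\}\times D\}
$$
at its feasible point $(\bar x,z)$. Its function (3.1) takes the value $f(x_k)$ at $(x_k,z_k)$, since $H(z_k)=y_k$ and $G(z_k)\in D$. So Corollary 3.3 applies with $\gamma=\kappa$. It shows that $(u,w)$ is critical for this problem, which is (3.8).

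Take $\alpha$, $\lambda$, and $\eta$ from the hypothesis. The Lagrangian of the new problem,
$$
L^\alpha(x,\lambda)-\langle\lambda,H(\zeta)\rangle+\langle\eta,G(\zeta)\rangle,
$$
is stationary at $(\bar x,z)$. Definition 2.1 gives, for every $d\in\mathbb R^p$,
$$
\mathrm d^2\delta_{\{0\}\times D}\big((0,G(z));(\lambda,\eta)\big)(0,d)=\mathrm d^2\delta_D(G(z);\eta)(d).
$$
Hence (3.6) bounds the left-hand side of (3.9) from above by $(\alpha+\|(\lambda,\eta)\|)\kappa$, and $\kappa>0$ follows. ∎

For $G=H=\mathrm{id}$, this is Theorem 3.2. It also contains [5, Theorem 5.10], where $(\alpha,\lambda)$ must be chosen before $(z,w)$. The only earlier proof of that result known to me is the one in [5]. In addition to Theorem 3.2, it needs a pre-image rule, an image rule obtained from a second marginal function rule, and a tangent cone formula from [1].

The recent paper [3] also proceeds through the curvature of $C$, for polyhedral $D$ and under an assumption that gives $\Phi$ a single-valued Lipschitzian localization. Treating $z$ as an additional variable is a familiar device, see [4].

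Allowing $(\alpha,\lambda)$ to depend on $(z,w)$ strictly weakens the hypothesis.

**Example 3.6.** Let $f_0:=0$, $F(x):=(x,0)$ for $x\in\mathbb R$, and $\bar x:=0$. Put
$$
H(z):=(z_1,z_2z_1^2),\qquad G(z):=z_2,\qquad D:=\{-1,1\}.
$$
Then $C=\{y\in\mathbb R^2\mid|y_2|=y_1^2\}$. For each $y\in C$, the set $\Phi(y)$ contains a point $(y_1,\sigma)$ with $\sigma=\pm1$, and its distance to $(0,\sigma)$ is at most $\|y\|$. Passing to subsequences with constant $\sigma$ shows that $\Phi$ is inner calm\* at $0$ with respect to $C$.

The triples in (3.8) are those with $z=(0,\sigma)$ and $w=(u,0)$. The multiplier equations say $\lambda_1=0$ and $\eta=0$, and the left-hand side of (3.9) equals $-2\sigma\lambda_2u^2$. Thus Theorem 3.5 applies with $\lambda_2:=-\sigma$. No single $\lambda_2$ serves both signs, so [5, Theorem 5.10] does not apply.

## 4 Second-order sufficient conditions in composite optimization

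Let $f_0$ and $F$ be as before, let $g\colon\mathbb R^m\to\mathbb R\cup\{\infty\}$ be lower semicontinuous, and put $\psi:=f_0+g\circ F$. The usual passage to the epigraph, see [6], reduces the minimization of $\psi$ to Theorem 3.2. For $\alpha=0$, we read $\alpha g$ as $\delta_{\operatorname{dom}g}$.

**Theorem 4.1.** *Let $g$ be finite at $\bar y:=F(\bar x)$. Suppose that every $u\neq0$ with*
$$
\langle\nabla f_0(\bar x),u\rangle+\mathrm dg(\bar y)(\nabla F(\bar x)u)\le0\tag{4.1}
$$
*admits $\alpha\ge0$ and $\lambda\in\Lambda^\alpha(\bar x)$ with*
$$
\nabla^2_{xx}L^\alpha(\bar x,\lambda)(u,u)+\mathrm d^2(\alpha g)(\bar y;\lambda)(\nabla F(\bar x)u)>0.
$$
*Then there is $\varepsilon>0$ such that $\psi(x)\ge\psi(\bar x)+\varepsilon\|x-\bar x\|^2$ for all $x$ near $\bar x$.*

*Proof.* Consider (P) with objective $0$ and constraint
$$
\widetilde F(x):=(F(x),\ \psi(\bar x)-f_0(x))\in\operatorname{epi}g.
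$$
The inclusion $\widetilde F(\bar x)+t(v,\omega)\in\operatorname{epi}g$ means $g(\bar y+tv)-g(\bar y)\le t\omega$. Hence the critical directions of this problem satisfy (4.1). The inclusion also implies $(\alpha g)(\bar y+tv)-(\alpha g)(\bar y)\le t\alpha\omega$ for all $\alpha\ge0$, so
$$
\mathrm d^2\delta_{\operatorname{epi}g}\big(\widetilde F(\bar x);(\lambda,-\alpha)\big)(v,\omega)\ge\mathrm d^2(\alpha g)(\bar y;\lambda)(v)
$$
for all $(v,\omega)$. Moreover, $\langle(\lambda,-\alpha),\widetilde F(x)\rangle=L^\alpha(x,\lambda)-\alpha\psi(\bar x)$. Theorem 3.2 therefore applies with the multipliers $(\lambda,-\alpha)$. For some $\varepsilon>0$ and all $x$ near $\bar x$, we obtain
$$
\varepsilon\|x-\bar x\|^2\le\operatorname{dist}(\widetilde F(x),\operatorname{epi}g)\le\max\{0,\ \psi(x)-\psi(\bar x)\}.
$$
The left-hand side is positive for $x\ne\bar x$, and the claim follows. ∎

The case $\alpha=1$ is [5, Theorem 6.1]. Admitting $\alpha=0$ does not conflict with [5, Example 6.2], because $g$ is not scaled by $\alpha$ there.

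## 5 Concluding remarks

The three general sufficient conditions of [5], namely Theorems 5.2, 5.10, and 6.1, all follow from inequality (3.5), compactness, and Taylor's formula. Inner calmness\* plays no role in the main theorem. For structured constraints it is used once, to lift a sequence. The calculus rules of [5] have not been reproved here. They remain useful for evaluating second subderivatives of concrete sets, such as the second-order cone.
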